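# Limits of Eigenvalue Tests for Bearing-Based Pose Estimation under Persistent Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Presenza, Colombo, Mas and Giribet showed that one eigenvalue of a $3N\times3N$ angle rigidity matrix certifies that the poses of $N$ robots can be estimated locally. The certificate covers every regular motion in which the robots with fewer than two bearings have persistently exciting velocities. This letter asks whether it can be sharpened into a necessary and sufficient condition, at generic configurations. For stereo networks, in which every observed robot measures no bearing and is seen by exactly two cameras, we prove that its anchored form is already necessary. For general networks, even of bounded degree, we prove that every exact eigenvalue test needs matrices of dimension $2^{\Omega(N)}$. This holds for all tests that add positive semidefinite terms, each involving up to a small constant fraction of the bearings. The bound is unconditional and is tight up to the constant in the exponent. Deciding the exact condition is also coNP-hard.

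## I. Introduction

A robot team can estimate its poses from body-frame bearings and velocities only if its sensing graph and its motion are informative enough. The motion is usually dictated by a mission. It is therefore valuable to have one condition on the network that covers a whole class of motions.

Presenza *et al.* [1] give such a condition. They assume infinitesimal angle rigidity (IAR), which is the positivity of one eigenvalue, and two distances measured by an anchor. The *free* robots, those with at most one bearing, must have persistently exciting (PE) velocities. The other robots may move or stand still. Under mild regularity assumptions, their observer is locally uniformly exponentially stable (LUES). The extension [2] removes the anchor and admits switching graphs, but it still assumes IAR.

IAR ignores what the measured velocities reveal about the positions, so it is natural to look for a better matrix. Known obstructions leave this question open. They consist of particular degenerate motions, such as coplanar motions for estimators based on reciprocal bearings [3], and collinear or shape-preserving motions [4]. The classical hardness result for localization [6] concerns global reconstruction at special configurations. Infinitesimal rigidity, in contrast, is a rank condition.

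In this work, we study the property that IAR certifies: uniform local observability along *every* motion that excites the free robots. This is a restricted version of observability for every input [5]. We obtain two results for generic configurations.

1. In stereo networks, the property holds if and only if the position Hessian of [1] is positive definite (Theorem 3.4). Otherwise, some pose error is invisible to first order along a motion in which *all* robots are PE.
2. In general networks, no additive eigenvalue test of subexponential dimension characterizes the property (Theorem 5.1), and deciding it is coNP-hard (Theorem 5.2). The motions used here leave most sensing robots at rest, as [1] allows.

The second result rests on networks whose observability encodes an arbitrary constraint satisfaction problem. Their linear part uses hinged bodies (see [7]), in the spirit of linkages that compute [8]. The new ingredient is a gadget that turns the PE requirement into a logical disjunction. The concluding rank estimate is adapted from work on monotone span programs [9]. It follows the method of Razborov [10] and Gál [11], as developed by Pitassi and Robere [12], with the equality gadget of [13] and the parity constraints studied in [14].

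Section II introduces the model. Section III designs motions that hide a pose error, and Section IV designs the networks. Section V proves the lower bounds, and Section VI concludes.

## II. Preliminaries

### A. Notation

We write $S(x)y=x\times y$, and $\Pi(x)$ for the orthogonal projector onto $x^\perp$. The relation $x\parallel y$ means that $x$ is a multiple of $y$, possibly zero. Eigenvalues are ordered as $\lambda_1\le\lambda_2\le\cdots$. A configuration is *generic* if its coordinates are algebraically independent over $\mathbb Q$.

A *twist* is a vector field $\xi(x)=v+\theta\times x$ on $\mathbb R^3$, and $\theta$ is its *angular part*. Twists form a six-dimensional space. The zero set of a nonzero twist is empty or a line.

### B. Robot and Network Models

We use the model of [1]. Robot $i\in\mathcal V=\{1,\dots,N\}$ obeys
$$\dot p_i=R_iu_i,\qquad \dot R_i=R_iS(\omega_i),$$
with known inputs. Let $p_{ij}=p_j-p_i$. An edge $(i,j)$ of the directed graph $\mathcal G=(\mathcal V,\mathcal E)$ means that $i$ *observes* $j$, that is, measures $\beta_{ij}=R_i^\top p_{ij}/\|p_{ij}\|$.

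Robots with at least two outgoing edges are *sensing*, and the others are *free*. An anchor $a$ observes two robots $b,c$ and also measures its distances to them. Poses are to be estimated relative to $a$.

**Definition 2.1.** A motion is *admissible* if:

- the inter-robot distances are bounded above and away from zero;
- $u_i$, $\dot u_i$ and $\omega_i$ are bounded;
- there are $T,\ell>0$ such that every free robot satisfies
$$\int_t^{t+T}S(\dot p_i)^\top S(\dot p_i)\,d\tau\succeq\ell I,\qquad\forall t\ge0. \tag{1}$$

### C. Angle Rigidity and Eigenvalue Tests

Let $A_{\mathcal G}(\boldsymbol p)$ be the Jacobian of the cosines $\beta_{ij}^\top\beta_{ik}$ with respect to the positions, and let $L_{\mathcal G}=A_{\mathcal G}^\top A_{\mathcal G}$. IAR means $\lambda_8(L_{\mathcal G})>0$. The position Hessian of [1] is
$$H=L_{\mathcal G}+\kappa_s(\mathfrak e_a\mathfrak e_a^\top+\mathfrak e_b\mathfrak e_b^\top+\mathfrak e_c\mathfrak e_c^\top)\otimes I_3,\qquad\kappa_s>0,$$
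where $\mathfrak e_i$ are the standard basis vectors. If $p_a,p_b,p_c$ are not collinear, then
$$\lambda_8(L_{\mathcal G})>0\ \Longrightarrow\ H\succ0\ \Longrightarrow\ \lambda_9(L_{\mathcal G})>0.$$
The first implication is in [1]. For the second, $\operatorname{Null}(A_{\mathcal G})$ injects into the eight-dimensional space of velocities of $a,b,c$ that preserve the angle at $a$.

**Definition 2.2.** Fix a graph $\mathcal G^+=(\mathcal V,\mathcal E^+)$ of available bearings and a configuration $\boldsymbol p$. An *additive test* of dimension $D$ and order $r$ consists of an index $k$ and positive semidefinite matrices $L_F\in\mathbb R^{D\times D}$, one for each $F\subseteq\mathcal E^+$ with $|F|\le r$. It *accepts* the subgraph with edge set $\mathcal E$ if
$$\lambda_k\Big(\sum_{F\subseteq\mathcal E,\ |F|\le r}L_F\Big)>0.$$

The index and the matrices may depend on $\mathcal G^+$ and $\boldsymbol p$ in any way. IAR and $H\succ0$ are tests with $D=3N$ and $r=2$. Bearing rigidity is a test of order one. So is the positivity of a sum of observability Gramians over fixed trial motions, using any number of bearing derivatives.

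### D. Observability under Excitation

Two trajectories of a robot with the same inputs differ by a constant rigid displacement. A first-order pose error is therefore a family $\boldsymbol\xi=(\xi_i)$ of *constant* twists, with $\delta p_i=\xi_i(p_i)$ and $\delta R_i=S(\theta_i)R_i$. Since poses are relative to the anchor, we set $\xi_a=0$. Differentiation gives
$$\delta\beta_{ij}=\frac{R_i^\top\Pi(p_{ij})(\xi_j-\xi_i)(p_j)}{\|p_{ij}\|},\qquad \delta\|p_{ij}\|=\frac{p_{ij}^\top(\xi_j-\xi_i)(p_j)}{\|p_{ij}\|}.$$
Let $\delta\boldsymbol m$ stack the variations of the measured bearings and distances. It vanishes at $\boldsymbol p$ exactly when there are scalars $\mu_{ij}$ with
$$(\xi_j-\xi_i)(p_j)=\mu_{ij}p_{ij}\quad\forall(i,j)\in\mathcal E,\qquad\mu_{ab}=\mu_{ac}=0. \tag{2}$$
We then call $\boldsymbol\xi$ a *flex* at $\boldsymbol p$. A *hidden flex* of a path is a nonzero $\boldsymbol\xi$ that is a flex at every point of the path. It is also invisible, to first order, in all bearing rates.

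As usual, a motion is *uniformly observable* if there are $T',\ell'>0$ such that, for all $t$ and $\boldsymbol\xi$,
$$\int_t^{t+T'}\|\delta\boldsymbol m\|^2d\tau\ge\ell'\sum_i\big(\|\xi_i(p_i(t))\|^2+\|\theta_i\|^2\big). \tag{3}$$

**Definition 2.3.** A framework $(\mathcal G,\boldsymbol p)$ is *observable under excitation* (OE) if $\boldsymbol p$ has a neighborhood such that every admissible motion that stays in it, up to rigid displacements of the team, is uniformly observable. It is *maskable* if every neighborhood of $\boldsymbol p$ contains a smooth periodic admissible motion with a hidden flex.

A maskable framework is not OE. Whenever we show that OE fails, we show maskability. This also rules out centralized observers with memory and access to bearing rates.

**Lemma 2.4.** *Let a smooth periodic admissible motion have a hidden flex. Consider an observer whose estimate at each time is locally Lipschitz in the past measurements, in the supremum norm. It cannot be LUES with constants common to all nearby motions with the same inputs.*

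*Proof.* Displace the trajectory of each robot $i$ by $\exp(\varepsilon\xi_i)$. The inputs are unchanged, and the measurements and their rates change by $O(\varepsilon^2)$. By periodicity, the distance between the two sets of poses lies in $[c_1\varepsilon,c_2\varepsilon]$ at all times, with $c_1>0$.

Run the observer on both motions, starting from the initial poses of the first. LUES gives zero error on the first motion and error at most $Ce^{-\nu t}c_2\varepsilon$ on the second. Hence
$$c_1\varepsilon\le Ce^{-\nu t}c_2\varepsilon+O_t(\varepsilon^2).$$
This fails when $t$ is large and $\varepsilon\to0$. ∎

Call a continuous path *bending* if no free robot stays on a straight line.

**Lemma 2.5.** *Let $\mathcal U$ be an open set of collision-free configurations, invariant under rigid displacements. If no bending path in $\mathcal U$ has a hidden flex, then $(\mathcal G,\boldsymbol p)$ is OE for all $\boldsymbol p\in\mathcal U$.*

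*Proof.* Take a compact neighborhood of $\boldsymbol p$ in $\mathcal U$, and an admissible motion that stays in it up to rigid displacements. Suppose that (3) fails for $T'=T$ and every $\ell'$. Then there are times $t_n$ and errors $\boldsymbol\xi^n$ for which the sum in (3) equals one and the integral tends to zero.

Translate each window so that $p_a(t_n)=0$. Positions, velocities and accelerations are then bounded on the windows. Along a subsequence, the paths converge in $C^1$ to a path in $\mathcal U$, and the twists converge to some $\boldsymbol\xi\ne0$. The limit path satisfies (1) on its window, so it is bending. It has $\boldsymbol\xi$ as a hidden flex, a contradiction. ∎

## III. Motion Design

A *stereo target* is a robot with no outgoing edge and exactly two incoming edges. Let $\mathcal Y$ be the set of stereo targets. We show that they can move so as to conceal a relative rotation of their observers.

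### A. Coherent Flexes

For $y\in\mathcal Y$, equation (2) involves $\xi_y$ only through $v_y=\xi_y(p_y)$. A *coherent flex* is a solution $((\xi_i)_{i\notin\mathcal Y},(v_y)_{y\in\mathcal Y})$ of (2), with $\xi_a=0$, whose angular parts are constant on each weakly connected component of $\mathcal G-\mathcal Y$.

Let $i,j$ denote the two observers of $y$, and set $\eta_y=\xi_j-\xi_i$. Eliminating $v_y$ gives
$$\eta_y(p_y)=\mu_{iy}p_{iy}-\mu_{jy}p_{jy}. \tag{4}$$
When the three robots are not collinear, $\xi_i$ and $\xi_j$ determine $\mu_{iy}$, $\mu_{jy}$ and $v_y$. Moreover, $\mu_{iy}=\mu_{jy}$ if and only if $\eta_y(p_y)\parallel p_{ij}$. We call the flex *singular at $y$* if $\theta_i\ne\theta_j$ and $\eta_y(p_y)\parallel p_{ij}$.

**Lemma 3.1.** *If a generic framework has a nonzero coherent flex, then it has a nonzero coherent flex that is singular at no target.*

*Proof.* Let $\mathcal Y'=\mathcal Y\setminus\{b,c\}$ and $n=|\mathcal Y'|$. Fix generic positions outside $\mathcal Y'$, and let $\boldsymbol x=(p_y)_{y\in\mathcal Y'}\in\mathbb R^{3n}$ vary. Let $\mathcal L$ be the space of families $(\xi_i)_{i\notin\mathcal Y}$ that meet all conditions for a coherent flex except those at $\mathcal Y'$. By (4), the coherent flexes form the space
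$$\mathcal F(\boldsymbol x)=\{\boldsymbol\xi\in\mathcal L:\Phi_y(\boldsymbol\xi,p_y)=0\ \ \forall y\in\mathcal Y'\},$$
where $\Phi_y(\boldsymbol\xi,x)=\det(\eta_y(x),x-p_i,p_{ij})$.

Put $w=x-p_i$ and $\theta=\theta_j-\theta_i$. Then
$$\Phi_y=\det(\eta_y(p_i),w,p_{ij})+(\theta^\top w)(p_{ij}^\top w)-(\theta^\top p_{ij})\|w\|^2.$$
Thus $\Phi_y(\boldsymbol\xi,\cdot)\equiv0$ exactly when $\eta_y$ is a constant field parallel to $p_{ij}$. For $B\subseteq\mathcal Y'$, let $\mathcal L_B\subseteq\mathcal L$ be the subspace on which this holds for all $y\in B$.

*Step 1: Available relative twists.* If $b\in\mathcal Y$, let $b'$ be its observer other than $a$. The condition at $b$ then reads $\xi_{b'}(p_b)\parallel p_{b'b}$. The same applies to $c$. Let $\mathcal Z$ be the space of twists $\eta$ with $\eta(p_b)\parallel p_{b'b}$ if $b\in\mathcal Y$, and $\eta(p_c)\parallel p_{c'c}$ if $c\in\mathcal Y$.

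Suppose that $y\in\mathcal Y$ has $\theta_i\ne\theta_j$ somewhere on $\mathcal L_B$. Merge components of $\mathcal G-\mathcal Y$ whenever they observe a common target in $B$. On $\mathcal L_B$, angular parts are constant on the resulting classes. So $i$ and $j$ lie in different classes, and one of these does not contain $a$. Adding any $\eta\in\mathcal Z$ to all twists of that class preserves $\mathcal L_B$. Hence $\eta_y$ takes every value in $\mathcal Z$. This has two consequences for such a target $y$.

- (i) The equation $(\theta_j-\theta_i)^\top p_{ij}=0$ defines a proper subspace of $\mathcal L_B$. Indeed, $\mathcal Z$ contains the rotation about the line $p_bp_c$, and $p_{bc}^\top p_{ij}\ne0$ by genericity.
- (ii) If $y=b$, the equation $\eta_b(p_b)=0$ defines a proper subspace, and likewise for $c$. Indeed, a twist can take any two values at $p_b,p_c$ whose difference is orthogonal to $p_{bc}$. If $c\in\mathcal Y$, then $p_{c'c}^\top p_{bc}\ne0$. So some $\eta\in\mathcal Z$ has $\eta(p_b)=p_{b'b}$.

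*Step 2: Dimension count.* Let $m=|\mathcal Y'\setminus B|$. Consider the pairs $(\boldsymbol\xi,\boldsymbol x)\in\mathcal L_B\times\mathbb R^{3n}$ such that, for every $y\in\mathcal Y'\setminus B$, the polynomial $\Phi_y(\boldsymbol\xi,\cdot)$ is nonzero and vanishes at $p_y$. For each $\boldsymbol\xi$, these $\boldsymbol x$ form a set of dimension at most $3n-m$.

We claim that the pairs that are singular at some target form a set of dimension less than
$$\dim\mathcal L_B+3n-m. \tag{5}$$
There are three cases.

- No pair is singular at a target in $B$.
- If $y\in\{b,c\}$, singularity forces $\eta_y(p_y)=0$, because $\mu_{ay}=0$. Then (ii) applies.
- If $y\in\mathcal Y'\setminus B$, either $\boldsymbol\xi$ lies in the proper subspace (i), or $x\mapsto\Pi(p_{ij})\eta_y(x)$ has rank two. In the latter case, singularity confines $p_y$ to a line.

Each case lowers the dimension, which proves the claim.

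*Step 3: Conclusion.* Call $\boldsymbol x$ *exceptional* if some target has $\eta_y(p_y)\parallel p_{ij}$ on all of $\mathcal F(\boldsymbol x)$, and $\theta_i\ne\theta_j$ somewhere on it. For such $\boldsymbol x$, let $B$ be the largest set with $\mathcal F(\boldsymbol x)\subseteq\mathcal L_B$. Then $\dim\mathcal F(\boldsymbol x)\ge\dim\mathcal L_B-m$, and a dense open subset of $\mathcal F(\boldsymbol x)$ gives singular pairs as in Step 2. By (5), the exceptional $\boldsymbol x$ form a set of dimension less than $3n$.

The exceptional configurations thus form a null semialgebraic set defined over $\mathbb Q$, which contains no generic point. At a generic point, each target either has $\theta_i=\theta_j$ on all of $\mathcal F$, or can be singular only in a proper subspace of $\mathcal F$. Choose a nonzero flex outside these finitely many subspaces. ∎

### B. Hiding a Flex

**Proposition 3.2.** *A generic framework with a nonzero coherent flex is maskable, by motions in which every robot satisfies (1).*

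*Proof.* Take the flex of Lemma 3.1. For each target $y$, there is $\kappa_y\in\mathbb R^3$ with $\theta_j-\theta_i=(\mu_{iy}-\mu_{jy})\kappa_y$. Define
$$\theta_y=\theta_i+\mu_{iy}\kappa_y=\theta_j+\mu_{jy}\kappa_y,\qquad\xi_y(x)=v_y+\theta_y\times(x-p_y).$$
Translate all robots outside $\mathcal Y$ by a common vector $d(t)$. Displace each target by
$$d_y(t)=(I-S(\kappa_y))^{-1}d(t).$$
The inverse exists because $S(\kappa_y)$ is skew-symmetric. Since $\kappa_y\times d_y=d_y-d$, we obtain
$$(\xi_y-\xi_i)(p_y+d_y)=\mu_{iy}(p_{iy}+\kappa_y\times d_y)=\mu_{iy}(p_{iy}+d_y-d),$$
and the same holds for $j$.

On an edge of $\mathcal G-\mathcal Y$, the relative twist is a constant field and the relative position does not change. Hence (2) holds at all times, with constant multipliers. If $d(t)$ runs uniformly around a small circle, every robot runs around a small nondegenerate ellipse and satisfies (1). ∎

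**Corollary 3.3.** *If a generic framework is OE and $\mathcal G-\mathcal Y$ has $k$ components, then $2|\mathcal E|\ge3N+3k-8$.*

*Proof.* A coherent flex is described by $N$ velocities and $k$ angular parts. Each edge imposes two linear equations, the distances impose two, and $\xi_a=0$ imposes six. By Proposition 3.2, this system has only the zero solution. ∎

For $k=1$, this is the familiar count for parallel redrawings [7], adjusted for the two distances.

### C. Stereo Networks

A *stereo network* is a sensing graph in which every free robot is a stereo target and no sensing robot is observed.

**Theorem 3.4 (Necessity of the Hessian condition).** *A stereo network at a generic configuration is OE if and only if $H\succ0$. If $H$ is singular, the framework is maskable by motions in which every robot is PE.*

*Proof.* *Step 1: Sufficiency.* Let $\mathcal U$ consist of the configurations with $H\succ0$ and no three robots collinear. Let $\boldsymbol\xi$ be a flex along a bending path in $\mathcal U$. At each time, the velocities $\xi_i(p_i)$ preserve all measured angles and vanish at $a,b,c$, so they all vanish.

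The twist of a free robot then vanishes at three non-collinear points, and is zero. For a sensing robot, (2) gives $\theta_i\times p_{ij}=0$ for two independent vectors $p_{ij}$, so its twist is also zero. Lemma 2.5 applies.

*Step 2: Necessity.* If $H$ is singular, some nonzero $\boldsymbol v\in\operatorname{Null}(A_{\mathcal G})$ vanishes at $a,b,c$. Fix a sensing robot $i$, and consider the variations of its unit vectors $p_{ij}/\|p_{ij}\|$ under $\boldsymbol v$. They preserve all inner products, so two of them are produced by an infinitesimal rotation $\theta_i$. After subtracting this rotation, every other variation is orthogonal to three independent vectors, and hence vanishes.

Therefore the twists $\xi_i(x)=v_i+\theta_i\times(x-p_i)$ and the vectors $v_y$ solve (2). Also $\xi_a=0$, because $v_a=v_b=v_c=0$. The components of $\mathcal G-\mathcal Y$ are single robots, so this flex is coherent. Apply Proposition 3.2. ∎

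## IV. Network Design

We now construct networks in which excitation enforces logical constraints. Let $\Gamma$ be a graph whose vertices are partitioned into nonempty cliques, called *parts*. A *transversal* is an independent set with one vertex in each part.

### A. Squads and Hinges

A *squad* is a list of at least three robots, in which robots one or two places apart observe each other. All its members are sensing robots. One squad, the *ground*, begins with $a,b,c$.

To *hinge* a new squad $B$ to an existing squad $A$, choose robots $z,z'$ in $A$ and let two robots of $B$ observe each of them. The associated twist is
$$h_B(x)=p_{zz'}\times(x-p_z).$$
All squads will be attached in this way, forming a tree rooted at the ground. A *lever* is a squad hinged to the ground. An *arm* is a chain of hinged squads that begins with a lever.

Squads are made just long enough for every role below to be played by a different robot. The only exception is the shared hinge robot in Subsection IV-C.

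**Lemma 4.1.** *Assume that no three robots are collinear. Twists with $\xi_a=0$ satisfy (2) on the squad and hinge edges if and only if:*

- *all robots of a squad $B$ have the same twist $\zeta_B$, which is zero for the ground;*
- *whenever $B$ is hinged to $A$, we have $\zeta_B-\zeta_A=\rho_Bh_B$ for some scalar $\rho_B$, called its rate.*

*Proof.* Sufficiency is immediate. For necessity, let $i$ and $j$ observe each other. Then $\xi_j-\xi_i$ is parallel to $p_{ij}$ at both $p_i$ and $p_j$, so
$$(\xi_j-\xi_i)(x)=t_{ij}\,p_{ij}\times(x-p_i)+\mu_{ij}p_{ij}.$$
Sum this identity around three consecutive robots of a squad. The angular parts show that the three coefficients $t_{ij}$ are equal. Evaluate the sum at one of the three robots. The component normal to the triangle shows that the common coefficient is zero, and the remaining components show that the three $\mu_{ij}$ are equal.

Consecutive triples share a pair. Hence $\xi_i(x)=\zeta_B(x)+s_Bp_i$ throughout squad $B$, for some twist $\zeta_B$ and scalar $s_B$. For the ground, $s_B=\mu_{ab}=0$ and $\zeta_B=\xi_a=0$.

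Now let $B$ be hinged to $A$, with $s_A=0$. The two edges into $z$ show that $(\zeta_A-\zeta_B)(p_z)-s_Bp_z$ is parallel to two independent vectors, so it vanishes. The same holds for $z'$. Subtracting the two equations and multiplying by $p_{zz'}^\top$ gives $s_B=0$. Thus $\zeta_B-\zeta_A$ vanishes at $p_z$ and $p_{z'}$, and is a multiple of $h_B$. Induction along the tree completes the proof. ∎

### B. Couplers

A *coupler* of levers $B_1,B_2,B_3$ consists of a new arm of five squads, ending in a squad $M$, and one edge $(i_k,j_k)$ from each $B_k$ to $M$. A coupler of two levers uses the ground, with rate zero, in place of $B_3$.

We impose three conditions.

- **(C1)** For each lever $B_k$, $\Pi(p_{i_kj_k})h_{B_k}(p_{j_k})\ne0$.
- **(C2)** The map $\eta\mapsto[\Pi(p_{i_kj_k})\eta(p_{j_k})]_{k=1}^3$ is injective on twists.

The map in (C2) takes values in a six-dimensional space, so it is bijective. The three edges therefore state that $\zeta_M=\sum_k\rho_{B_k}\eta_k$, where the twists $\eta_k$ are nonzero by (C1).

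- **(C3)** Each $\eta_k$, together with the five hinge twists of the arm, forms a basis.

Let $\varphi$ be a linear form whose kernel is the span of those five twists. The arm can produce $\zeta_M$ if and only if
$$\sum_k\varphi(\eta_k)\rho_{B_k}=0. \tag{6}$$
All coefficients in (6) are nonzero. When (6) holds, the rates of the arm are unique linear functions of the $\rho_{B_k}$.

### C. Guards

A *guard* between levers $B$ and $B'$ consists of:

- two new levers $C,C'$, each coupled to $B$, whose hinges use ground robots $(z,z')$ and $(z,z'')$ with the same $z$;
- a new arm of three squads $A_1,A_2,A_3$, with $A_1$ coupled to $B'$;
- a new free robot $y$, which is observed by two robots of $A_3$ and observes only $z$.

We impose one more condition.

- **(C4)** Any three of $h_{A_1}(p_z)$, $h_{A_2}(p_z)$, $h_{A_3}(p_z)$, $p_{yz}$ are linearly independent.

The edges into $y$ state that $(\xi_y-\zeta_{A_3})(p_y)=0$. If $\xi_y=\zeta_{A_3}$, the edge $(y,z)$ reads
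$$\sum_{k=1}^3\rho_{A_k}h_{A_k}(p_z)+\mu_{yz}p_{yz}=0. \tag{7}$$
By (C4), equation (7) has exactly one solution for each value of $\rho_{A_1}$. Its four coefficients are all zero or all nonzero.

The guard works as follows. A nonzero rate at $B$ immobilizes $z$. A nonzero rate at $B'$ then confines $y$ to a line, which excitation forbids.

### D. Full Network

Given $\Gamma$, create a lever $B_0$ and a lever $B_u$ for each vertex $u$. Write $\rho_0$ and $\rho_u$ for their rates. Place a guard between $B_u$ and $B_{u'}$ for each edge $uu'$ of $\Gamma$.

For each part $P=\{u_1,\dots,u_m\}$, create levers $\Sigma_1,\dots,\Sigma_{m-1}$ and put $\Sigma_m=B_0$. Couple $(B_{u_1},\Sigma_1)$, and couple $(\Sigma_{k-1},B_{u_k},\Sigma_k)$ for $2\le k\le m$. By (6), these couplers determine the intermediate rates and impose
$$\rho_0=\sum_{u\in P}c_u\rho_u,\qquad\text{with all }c_u\ne0. \tag{8}$$

Finally, for each $u$, reserve an *optional* edge $e_u=(i,j)$ from the ground to $B_u$. We require:

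- **(C5)** $\Pi(p_{ij})h_{B_u}(p_j)\ne0$.

When present, $e_u$ therefore imposes exactly $\rho_u=0$. For $K\subseteq V(\Gamma)$, let $\mathcal G_K$ be the network with the optional edges $\{e_u:u\in K\}$.

The construction takes polynomial time and uses $O(|V(\Gamma)|+|E(\Gamma)|)$ robots. Out-degrees are at most five, and in-degrees are at most nine. For every $K$, the free robots are exactly the robots $y$ of the guards.

**Proposition 4.2.** *Let $\boldsymbol p$ be generic. If $\Gamma$ has a transversal disjoint from $K$, then $(\mathcal G_K,\boldsymbol p)$ is maskable. Otherwise, it is OE.*

*Proof.* *Step 1: Genericity.* Let $\mathcal U$ consist of the configurations that satisfy (C1)–(C5) and have no three robots collinear. It is open and invariant under rigid displacements. Each condition is a maximal-rank condition on rational functions of $\boldsymbol p$ with rational coefficients. To show that $\mathcal U$ contains all generic points, it suffices to satisfy each condition separately.

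- In (C1) and (C5), the hinge twist is nonzero at the head of the edge, and the tail can be placed freely.
- For (C2), take $p_{j_k}=\mathfrak e_k$ and $p_{i_k}=2\mathfrak e_k$. A twist in the kernel has $\eta(\mathfrak e_k)=s_k\mathfrak e_k$. Since twists preserve distances, $s_k+s_l=0$ for $k\ne l$. Hence all $s_k$ vanish and $\eta=0$.
- In (C3), $\eta_k$ does not depend on the ten robots that define the five hinges. Rotations about lines span all twists, so five of them complete $\eta_k$ to a basis.
- In (C4), the three pairs of hinge robots and the robot $y$ can be placed to give any four nonzero vectors.

*Step 2: A hidden flex gives a transversal.* Let $\boldsymbol\xi$ be a hidden flex of a bending path in $\mathcal U$. Lemma 4.1 applies at every time. Call a lever *active* if its twist is nonzero. This does not depend on time, since the twists are constant. In each guard, $\xi_y-\zeta_{A_3}$ vanishes along the path of $y$, so $\xi_y=\zeta_{A_3}$.

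Suppose that both levers $B,B'$ of a guard are active. By (6), so are $C$, $C'$ and $A_1$. The zero sets of $\zeta_C$ and $\zeta_{C'}$ are two distinct fixed lines, and both contain $p_z(t)$ at all times. Hence $p_z$ is constant. By (7),
$$\zeta_{A_3}(p_z)=-\mu_{yz}(t)\,p_{yz}(t),\qquad\mu_{yz}(t)\ne0.$$
The left side is a fixed nonzero vector, so $y$ stays on a line through $p_z$. This is a contradiction.

Thus $\{u:B_u\text{ is active}\}$ is independent in $\Gamma$. It is disjoint from $K$ and meets each part at most once. Suppose that $B_0$ is inactive. Then (8) makes every $B_u$ inactive. Equations (6) and (7) then make all rates zero, so $\boldsymbol\xi=0$, which is excluded. Hence $B_0$ is active, and (8) shows that the set is a transversal.

Consequently, if no transversal avoids $K$, Lemma 2.5 gives OE.

*Step 3: A transversal gives a hidden flex.* Take a transversal disjoint from $K$. At $\boldsymbol p$, set $\rho_0=1$, and set $\rho_u=0$ outside the transversal. Determine the other rates from (6)–(8), and put $\xi_y=\zeta_{A_3}$ in every guard. This is a nonzero flex of $\mathcal G_K$.

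We keep these twists fixed and move only robots $y$ and $z$ of the guards. In each guard, at least one of $B,B'$ is inactive.

If $B'$ is inactive, then $y$ and its three neighbors have zero twist. Move $y$ around a small circle, and leave $z$ at rest.

If $B'$ is active, then $\mu_{yz}\ne0$ and $\zeta_C=\zeta_{C'}=0$. Apart from $(y,z)$, every edge at $y$ or $z$ joins robots with equal twists, so it satisfies (2) in any position. Move $z$ around a small circle, with displacement $d_z(t)$, and displace $y$ by
$$d_y(t)=\big(I+S(\theta_y)/\mu_{yz}\big)d_z(t).$$
Then $\theta_y\times d_z+\mu_{yz}(d_z-d_y)=0$, which preserves (2) on $(y,z)$. The matrix above is invertible, so $y$ runs around a nondegenerate ellipse.

All free robots satisfy (1), and the circles can be arbitrarily small. The framework is therefore maskable. ∎

**Remark 4.3.** These networks can be OE while being far from IAR. In any guard, rotating $A_3$ and $y$ about the last hinge changes no measured angle. Hence $\dim\operatorname{Null}(A_{\mathcal G_K})\ge|E(\Gamma)|$ for every $K$, although $K=V(\Gamma)$ always gives an OE framework.

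## V. Lower-Bound Analysis

A *subnetwork* of $\mathcal G^+$ is a spanning subgraph that contains $(a,b)$ and $(a,c)$ and has the same free robots. An additive test is *exact* at $\boldsymbol p$ if it accepts a subnetwork precisely when that subnetwork is OE at $\boldsymbol p$.

**Theorem 5.1 (Dimension of exact tests).** *There is $\gamma>0$ such that, for infinitely many $N$, some sensing graph $\mathcal G^+$ on $N$ robots has the following properties.*

1. *Its out-degrees are at most five, and its in-degrees are at most nine.*
2. *At every generic configuration, every exact additive test of order $r\le\gamma N$ has dimension $D\ge2^{\gamma N}$.*
3. *At every generic configuration, it has an exact test of order one and dimension at most $2^{5N}$.*

*Proof.* *Step 1: The network.* We use the existence of cubic expanders [15]. There is $\sigma>0$ such that, for infinitely many even $n$, some connected cubic graph $X$ on $n$ vertices satisfies $|\partial A|\ge\sigma n$ whenever $|A|=n/2$. Here $\partial A$ is the set of edges leaving $A$. Let $m=3n/2$ be the number of edges, and fix an integer $q\ge2$ with $q^\sigma\ge2^5$.

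The vertices of $\Gamma$ are the pairs $(v,\tau)$, where $v\in V(X)$ and $\tau$ assigns one of $q$ colors to each edge at $v$. Pairs with the same $v$ form a part. Two pairs are adjacent if they give different colors to some edge. Transversals then correspond to maps $f:E(X)\to\{1,\dots,q\}$, which we call colorings.

Take $\mathcal G^+=\mathcal G_{V(\Gamma)}$. It satisfies claim 1. Since $q$ is constant, $N=\Theta(n)$.

*Step 2: Two families of subnetworks.* For colorings $f,g$, let $z_e=-1$ if $f(e)=g(e)$, and $z_e=1$ otherwise. Put
$$\chi_v(f,g)=\pm\prod_{e\ni v}z_e,$$
with the minus sign at exactly one fixed vertex. Then $\prod_v\chi_v=-1$. Since $\chi_v$ depends on $f$ only through its restriction $f|_v$ to the edges at $v$, we can define
$$K_f=V(\Gamma)\setminus\{(v,f|_v):v\in V(X)\},\qquad T_g=\{(v,\tau):\chi_v(\tau,g)=-1\}.$$
The transversal of $f$ avoids $K_f$, whereas every transversal meets $T_g$. By Proposition 4.2, an exact test rejects every $\mathcal G_{K_f}$ and accepts every $\mathcal G_{T_g}$.

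*Step 3: A decomposition from the test.* We may assume that the eigenvalue index is $k=1$. Indeed, choose a subspace of codimension $k-1$ that meets the null space of every accepted sum trivially. It meets the null space of every rejected sum nontrivially. Add to $L_\emptyset$ a positive semidefinite matrix with this subspace as its kernel.

Next, group the terms by the optional edges they involve. The matrix of $\mathcal G_K$ becomes
$$L(K)=\sum_{F\subseteq K,\ |F|\le r}L_F,$$
where now $F\subseteq V(\Gamma)$ and $L_F\succeq0$.

For each $f$, choose a nonzero $w_f\in\operatorname{Null}L(K_f)$. Choose a vector $\boldsymbol t$ orthogonal to no $w_f$, and rescale so that $w_f^\top\boldsymbol t=1$. Positive semidefiniteness gives $L_Fw_f=0$ for $F\subseteq K_f$. Therefore
$$1=\sum_{F\subseteq T_g,\ F\not\subseteq K_f}w_f^\top L_FL(T_g)^{-1}\boldsymbol t. \tag{9}$$

Order $V(\Gamma)$. For each $F$ with $|F|\le r$ and each $u\in F$, define a matrix indexed by pairs of colorings:
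$$W_{F,u}(f,g)=\mathbf 1[u=\min(F\setminus K_f)]\;w_f^\top L_FL(T_g)^{-1}\boldsymbol t\;\mathbf 1[F\subseteq T_g].$$
The first indicator is zero when $F\subseteq K_f$. These matrices have three properties.

- Each has rank at most $D$, because the first indicator depends only on $f$ and the second only on $g$.
- Their sum is the all-ones matrix, by (9).
- If $u=(v,\tau)$ and $W_{F,u}(f,g)\ne0$, then $\chi_v(f,g)=-1$. Indeed, $u\notin K_f$ gives $\tau=f|_v$, and $u\in T_g$.

*Step 4: Rank estimates.* For $A\subseteq V(X)$, define
$$\Lambda_A(f,g)=\prod_ez_e\prod_{v\in A}\chi_v=\pm\prod_{e\notin\partial A}z_e,\qquad\Lambda=\sum_{|A|\le n/2}\Lambda_A.$$
Let $J$ be the $q\times q$ all-ones matrix. Up to sign, $\Lambda_A$ is a Kronecker product, with factor $J$ for $e\in\partial A$ and factor $J-2I$ otherwise. Thus $\operatorname{rank}\Lambda_A\le q^{m-|\partial A|}$.

Since $X$ is connected, every term of $\Lambda$ with $A\ne\emptyset$ vanishes on $(\mathbf 1^\perp)^{\otimes m}$. The term $\Lambda_\emptyset$ acts there as $(-2)^mI$. Hence
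$$\operatorname{rank}\Lambda\ge(q-1)^m\ge q^m2^{-3n/2}. \tag{10}$$

At entries where $\chi_v=-1$, the terms $A$ and $A\cup\{v\}$ cancel whenever $v\notin A$ and $|A|<n/2$. At those entries, $\Lambda$ therefore agrees with
$$\Lambda^v=\sum_{|A|=n/2,\ v\notin A}\Lambda_A.$$
By expansion and the choice of $q$,
$$\operatorname{rank}\Lambda^v\le2^nq^{m-\sigma n}\le q^m2^{-4n}. \tag{11}$$

*Step 5: The lower bound.* Write $\odot$ for the entrywise product. By Step 3,
$$\Lambda=\sum_{F}\ \sum_{u=(v,\tau)\in F}\Lambda^v\odot W_{F,u}.$$
The rank of an entrywise product is at most the product of the ranks. If the sum has $n_*$ terms, (10) and (11) give
$$n_*D\ge2^{5n/2}.$$
Here $n_*\le q^3n\sum_{j\le r}\binom{q^3n}{j}$. Since $N=\Theta(n)$, we have $n_*\le2^n$ whenever $r\le\gamma N$, provided that $\gamma$ is small and $n$ is large. After decreasing $\gamma$ if necessary, $D\ge2^n\ge2^{\gamma N}$. This proves claim 2.

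*Step 6: The upper bound.* Use one coordinate for each subnetwork $\mathcal G'$ that is not OE. There are at most $2^{5N}$ of them. Let $L_\emptyset=0$, and let $L_{\{e\}}$ be diagonal, with entry one at $\mathcal G'$ if $e\notin\mathcal G'$ and zero otherwise.

The sum for a subnetwork $\mathcal G$ is positive definite exactly when $\mathcal G$ is contained in no such $\mathcal G'$. Adding bearings preserves (3), so this holds exactly when $\mathcal G$ is OE. This proves claim 3. ∎

The same networks also limit conditions that are not additive.

**Theorem 5.2 (Complexity of the exact condition).** *Deciding whether a sensing graph is OE at all generic configurations is coNP-hard, even with out-degrees at most five and in-degrees at most nine.*

*Proof.* Given a 3-CNF formula, let $\Gamma$ have one vertex for each occurrence of a literal and one part for each clause. Join occurrences that lie in the same clause or are contradictory. A transversal exists if and only if the formula is satisfiable. By Proposition 4.2, $\mathcal G_\emptyset$ is OE at every generic configuration if the formula is unsatisfiable, and at none otherwise. ∎

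**Remark 5.3.** Unless NP $=$ coNP, generically OE graphs do not all have short, efficiently checkable certificates. This excludes, for example, a characterization by polynomially long sequences of Henneberg-type operations.

## VI. Conclusions

This letter examined how far the rigidity hypothesis of [1] can be relaxed while keeping its excitation requirement. For generic stereo networks, positivity of the position Hessian is exactly the right condition. For general networks, excitation can compensate for many missing angle constraints. However, an additive eigenvalue test that recognizes all such cases needs exponential dimension, and recognizing them is coNP-hard.

The motions in Section IV leave most sensing robots at rest. It remains open whether the lower bounds of Section V persist when every robot must be persistently exciting.
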